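# On the Complexity of Confining Nash Equilibria to a Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nash equilibrium of a two-player game is PPAD-hard to find. Is it any easier to *narrow down*? Biggar, Papadimitriou and Piliouras showed that a line through an equilibrium gives an equilibrium away, and concluded that learning along straight lines is intractable. We extend this hardness from lines to subspaces of almost full dimension. For some constant $c>0$, given a two-player game with $n$ strategies in total, it is PPAD-hard to compute a rational affine subspace of dimension at most $n-n^{1-c}$ that contains an exact equilibrium. Thus, unless P = PPAD, no efficient procedure can always discard one percent of the dimensions and keep an equilibrium. Always discarding $n^\delta$ dimensions, for any fixed $\delta>0$, would already solve all two-player games that have a unique equilibrium. We deduce hardness for polynomial vector fields whose trajectories fall short of full dimension.

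The original argument searches the subspace for an equilibrium, and we also determine where that method stops. For two players, a subspace of dimension $d$ can be searched in time $2^d$ times a polynomial, and the base 2 is optimal under the Strong Exponential Time Hypothesis. For three players, with degenerate games allowed, the search is W[1]-hard. Unless FPT = W[1], this refutes a conjecture of the same authors.

## 1 Introduction

Computing a Nash equilibrium is PPAD-complete, even with two players [DGP09, CDT09]. Many procedures in game theory have a more modest aim. They eliminate strategies, exploit symmetries, or derive indifference conditions, and leave behind a smaller space that still holds an equilibrium. Each of them produces *linear equations that some equilibrium satisfies*. How many such equations can be found efficiently?

The question also arises in the study of learning. Following the topological impossibility theorem of [MPPS23], Biggar, Papadimitriou and Piliouras [BPP26] asked whether a dynamic with polynomial-time steps can converge to equilibrium in every game. They conjectured that this would imply P = PPAD. Wang [Wan26] has since constructed such a dynamic unconditionally, with steps evaluated exactly in time polynomial in the lengths of the game and the current profile. Lower bounds for learning must therefore use some further property of the dynamic.

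One such property is isolated in [BPP26]. A dynamic of *Type 1* moves straight toward an equilibrium, so one step reveals a line containing it. A line can be searched in polynomial time, and hence Type 1 dynamics are intractable unless P = PPAD (their Theorem 4.2). Their search algorithm is polynomial in every constant dimension, but they also prove that the search becomes NP-hard in dimension $|G|^\delta$, where $|G|$ is the size of the game (their Theorem 4.1). This leaves open the possibility that a subspace of large dimension reveals little, and is easy to produce.

We show that even a subspace of dimension $(1-o(1))n$ is hard to produce. We construct games in which every equilibrium encodes a solution $z\in\{0,1\}^m$ of a PPAD-complete problem, and $z$ can be decoded from any such subspace through that equilibrium.

A natural first attempt reads $z$ as a number $t$ and writes $t,t^2,t^3,\dots$ into the equilibrium. Any linear equation among these powers is a polynomial equation for $t$. However, the usual two-player gadgets spend about $m$ strategies on each multiplication by $t$. The powers then occupy about $n/m$ coordinates, and a subspace of that dimension need not constrain them at all. We need almost *every* strategy to carry information. We therefore reuse each power many times, multiplying it by signs that depend on $z$, at the cost of one strategy per sign. The main work is to show that an arbitrary system of equations on these products can be untangled.

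Protecting a witness with a code, so that partial information determines it, is an idea from the study of NP [GHLP99, KS99]. There the information consists of some of the bits, or of a noisy copy. Sets that meet subspaces in few points are called subspace-evasive, and there are algorithms for listing the intersection [DL12, BCC+26]. Those constructions aim at very large sets and subspaces of small dimension. We need nearly full dimension, together with an encoding that a game can hold with almost no overhead.

Our contributions are these:

- Computing a subspace of dimension $n-n^{1-c}$ that contains an exact equilibrium of a two-player game is PPAD-hard (Theorem 4.3).
- For any fixed $\delta>0$, a polynomial-time algorithm that achieves dimension $n-n^\delta$ in all two-player games would solve those with a unique equilibrium (Theorem 4.4).
- The Type 1 theorem extends to trajectories of dimension $n-n^{1-c}$ when a subspace containing one is efficiently computable. For efficiently constructible polynomial vector fields of polynomial formal degree, it extends under randomized reductions with no subspace supplied (Corollary 4.5).
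- Searching a subspace of dimension $d$ takes time $2^d$ times a polynomial for two players, which is optimal under SETH. For three players, with degenerate games allowed, it is W[1]-hard (Theorems 5.1–5.3).

Section 2 fixes notation. Section 3 constructs the encoding and its decoder. Section 4 places the encoding in a game and proves the hardness results. Section 5 treats the problem of searching a given subspace, and Section 6 discusses what remains open.

## 2 Preliminaries

### Games

A game $G$ has rational payoffs, description length $|G|$, and $n$ strategies in total. Its mixed profiles form a polytope $X\subset\mathbb R^n$. Until Section 5 there are two players, so $\dim X=n-2$ and a profile is a pair $(x,y)$.

Because probabilities sum to one, we may prescribe any affine function of $y$ as the payoff of a row, and any affine function of $x$ as the payoff of a column. Payoffs can afterwards be rescaled to $[0,1]$. All equilibria are exact. Subspaces that are inputs or outputs of algorithms are rational, and their description counts toward the input length. We write $[k]=\{1,\dots,k\}$.

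**Definition 2.1.** The problem *$d(n)$-Enclosure* is the following. Given a two-player game, output an affine subspace of $\mathbb R^n$ of dimension at most $d(n)$ that contains at least one Nash equilibrium.

### Dynamical Systems

As in [BPP26], a dynamic on $X$ is *Nash-convergent* if every trajectory converges to an equilibrium. We call it *$d$-flat* if each trajectory lies in an affine subspace of dimension at most $d$, which may depend on the trajectory. Type 1 dynamics are 1-flat.

### Gates and Complexity

Let $\operatorname{clip}(a)=\min\{1,\max\{0,a\}\}$. A *gate* is a variable $\gamma$ together with an equation $\gamma=\operatorname{clip}(\psi)$, where $\psi$ is a rational affine function of any number of variables. A *circuit* is an acyclic system of gates. Boolean operations are gates.

For $z\in\{0,1\}^m$ put $t(z)=\sum_i2^{-i}z_i$. This number determines $z$. For $\tau\in[0,1]$,
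$$\tau\, t(z)=\sum_{i=1}^m2^{-i}\operatorname{clip}(\tau+z_i-1),\tag{1}$$
so multiplication by $t(z)$ takes $m+1$ gates.

The Exponential Time Hypothesis (ETH) rules out time $2^{o(d)}$ for 3-SAT on $d$ variables. Its strong form (SETH) rules out time $(2-\varepsilon)^d$ times a polynomial for CNF-SAT, for every $\varepsilon>0$ [IP01].

We use deterministic polynomial-time algorithms for three algebraic tasks: finding the rational roots of a rational polynomial [LLL82], constructing irreducible polynomials in characteristic two [Sho90], and finding roots in finite fields of characteristic two [Ber70]. Throughout, $m$ is sufficiently large. Smaller instances are solved by enumeration.

## 3 An Encoding That Can Be Read from a Subspace

### 3.1 Two Ingredients

The first ingredient is the Parvaresh–Vardy code [PV05, GUV09]. We include its standard decoding argument to fix the parameters.

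Fix a constant $s$. Let $r$ be the power of two with $m^4\le r<2m^4$. Let $\mathbb F=\{y_1,\dots,y_r\}$ be the field with $r$ elements, and let $\Sigma=\mathbb F^s$. Choose an irreducible $E\in\mathbb F[Y]$ of degree $m$. For $z\in\{0,1\}^m$ put $f_0=\sum_iz_iY^{i-1}$ and $f_i=f_0^{m^i}\bmod E$. The *symbols* of $z$ are
$$\sigma_j(z)=(f_0(y_j),\dots,f_{s-1}(y_j))\in\Sigma,\qquad j\in[r].$$
By schoolbook arithmetic, the bits of each symbol are computed by $O(m^3)$ gates.

**Lemma 3.1.** *Let $J\subseteq[r]$ with $|J|\ge m^3/2$. Given lists $\Lambda_j\subseteq\Sigma$ of size less than $m^s/2$ for $j\in J$, one can find in polynomial time all $z$ such that $\sigma_j(z)\in\Lambda_j$ for every $j\in J$.*

*Proof.* Find a nonzero polynomial $Q(Y,Z_0,\dots,Z_{s-1})$ that vanishes at $(y_j,\sigma)$ for all $j\in J$ and $\sigma\in\Lambda_j$, with degree less than $|J|/2$ in $Y$ and less than $m$ in each $Z_i$. It exists because there are more coefficients than constraints. Since $E$ has no root in $\mathbb F$, we may divide out all factors of $E$.

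For a sought $z$, the polynomial $Q(Y,f_0,\dots,f_{s-1})$ has $|J|$ roots and degree less than $|J|/2+sm^2\le|J|$, so it is zero. Hence $f_0$ is a root of $Q(Y,Z,Z^m,\dots,Z^{m^{s-1}})$, viewed as a polynomial in $Z$ over the field $\mathbb F[Y]/(E)$. This polynomial has degree less than $m^s$. It is nonzero because distinct monomials in the $Z_i$ become distinct powers of $Z$. We find its roots and test them. ∎

The second ingredient is a family of $w\times|\Sigma|$ sign matrices, where $w$ is a parameter. Let $\kappa$ be least with $2^\kappa\ge w|\Sigma|$, and label the matrix positions by distinct elements of $\mathbb F_{2^\kappa}$. Each polynomial of degree at most three over this field gives a matrix, whose entries are $\pm1$ according to the first bit of the polynomial's values. For a random polynomial the entries are uniform and 4-wise independent.

List each matrix twice in succession. This gives $S_1,\dots,S_L$ with $L=2^{4\kappa+1}$, and $S_h=S_{h+1}$ for odd $h$. The next lemma is a property of subspace-design type [GX13], proved by the second-moment calculation of [AMS99].

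**Lemma 3.2.** *If $U\subseteq\mathbb R^\Sigma$ is a linear subspace of dimension $\rho\ge1$, then*
$$\sum_{h=1}^L\dim\{\nu\in\mathbb R^w:\nu S_h\perp U\}\le \frac{2Lw^2}{\rho}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $U$, so that $\operatorname{tr}\Pi=\|\Pi\|_F^2=\rho$. For uniformly random $h$, put $H=S_h\Pi S_h^{\mathsf T}$. By 4-wise independence,
$$\mathbb E\,H_{ab}^2=\rho\quad(a\ne b),\qquad \mathbb E\,(H_{aa}-\rho)^2=2\sum_{\sigma\ne\sigma'}\Pi_{\sigma\sigma'}^2\le2\rho .$$
Thus $\mathbb E\|H-\rho I\|_F^2\le2w^2\rho$. Every $\nu$ with $\nu S_h\perp U$ lies in the kernel of the symmetric matrix $H$. Each dimension of that kernel contributes $\rho^2$ to $\|H-\rho I\|_F^2$. ∎

### 3.2 The Encoding and Its Decoder

Set
$$s=22,\qquad w=m^{12},\qquad \Delta=8mr^3,\qquad \Delta_j=\Delta+j,\qquad n_0=rLw.$$
Then $L=\Theta(m^{400})$ and $n_0=\Theta(m^{416})$. We have not tried to optimize these exponents. Define $\Phi:\{0,1\}^m\to\mathbb Q^{n_0}$ by
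$$\Phi(z)_{j,h,a}=t(z)^{h\Delta_j}\;S_h[a,\sigma_j(z)],\qquad (j,h,a)\in[r]\times[L]\times[w].$$
The $Lw$ coordinates with a given $j$ form a *group*. The $w$ coordinates with a given $(j,h)$ form a *block*.

**Theorem 3.3.** *Given a linear subspace $W\subseteq\mathbb Q^{n_0}$ of dimension at most $(1-1/m)n_0$, one can list all $z$ with $\Phi(z)\in W$ in deterministic polynomial time.*

The plan is to replace $t(z)$ by an indeterminate $T$. The equations of $W$ become linear equations over $\mathbb Q(T)$ in the indicators of the symbols. We show that this system has nearly full rank, however $W$ was chosen. Elimination then produces equations about one symbol at a time.

*Proof.* **Step 1: Discarding lightly constrained groups.** Start with $N=W^\perp$ and $J=[r]$, so that $\dim N\ge rLw/m$. Suppose the projection of $N$ onto some group $j\in J$ has dimension less than $Lw/(2m)$. Then replace $N$ by its subspace of vectors that vanish on this group, and delete $j$ from $J$. Repeat for as long as possible.

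At most $rLw/(2m)$ dimensions are lost in total, and the final $N$ is supported on the groups in $J$. Hence $|J|\ge r/(2m)\ge m^3/2$. The projection of $N$ onto each group in $J$ has dimension at least $Lw/(2m)$.

For $\nu\in N$, write $\nu_{j,h}\in\mathbb Q^w$ for its part in block $(j,h)$. Define $P(\nu)\in\mathbb Q[T]^{J\times\Sigma}$ by
$$P(\nu)_{j,\cdot}=\sum_{h=1}^L T^{h\Delta_j}\,\nu_{j,h}S_h .$$
If $\Phi(z)\in W$, then
$$\sum_{j\in J}P(\nu)_{j,\sigma_j(z)}\big(t(z)\big)=\nu\cdot\Phi(z)=0.\tag{2}$$
Let $P$ be the matrix whose rows are the $P(\nu)$, for $\nu$ in a basis of $N$. Steps 2 and 3 prove that
$$\operatorname{rank}_{\mathbb Q(T)}P\ \ge\ |J||\Sigma|-\ell,\qquad\text{where }\ell=8mr^2w.\tag{3}$$
These two steps belong to the analysis only. The algorithm does not perform them.

**Step 2: Ordering the blocks.** We seek an order of the blocks in which every group contains the leading terms of many equations.

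Call a set $I$ of coordinates a *base* if the projection $N\to\mathbb Q^I$ is bijective. These sets are the bases of a matroid, in which the rank of a set of coordinates is the dimension of the projection of $N$ onto it. Let $\chi(I)_j$ be the number of elements of $I$ in group $j$, and let $e(I)=\sum_{(j,h,a)\in I}h\Delta_j$.

By Step 1, for each $j\in J$ some base has $\chi(I)_j\ge Lw/(2m)$. Choose one for each $j$, and let $\chi^*$ be the average of their vectors $\chi(I)$. Then $\chi^*_j\ge Lw/(2mr)$ for all $j\in J$.

Among probability distributions on bases with $\mathbb E\,\chi(I)=\chi^*$, choose one that maximizes $\mathbb E\,e(I)$. By linear programming duality there is $\mu\in\mathbb R^J$ such that every base in its support maximizes $e(I)+\mu\cdot\chi(I)$. Give block $(j,h)$, and each of its coordinates, the *weight* $h\Delta_j+\mu_j$. Every base in the support then has maximum total weight.

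Call a block *untied* if no other block has the same weight. Let
$$N_{j,h}=\{\nu_{j,h}:\ \nu\in N\text{ vanishes on all blocks heavier than }(j,h)\}.$$
In any matroid, the number of elements of weight $\omega$ in a maximum-weight base is the rank of the elements of weight at least $\omega$, minus the rank of those of weight greater than $\omega$. So every such base has exactly $\dim N_{j,h}$ elements in an untied block $(j,h)$.

Few blocks are tied. Blocks in the same group have distinct weights. Suppose that $(j,h)$ and $(j,h')$ are both tied with blocks of a group $j'\ne j$. Then $\Delta_{j'}$ divides $(h-h')\Delta_j$. Since $\gcd(\Delta_j,\Delta_{j'})<r$, either $h=h'$ or $|h-h'|\ge\Delta/r$. The number of tied blocks in group $j$ is therefore at most
$$r\left(\frac{Lr}{\Delta}+1\right)\le\frac{2Lr^2}{\Delta}=\frac{L}{4mr}.$$
Each has $w$ coordinates. Subtracting these from $\chi^*_j$ gives
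$$\sum_{h:\ (j,h)\text{ untied}}\dim N_{j,h}\ \ge\ \frac{Lw}{4mr}\qquad\text{for every }j\in J.\tag{4}$$

**Step 3: Bounding the rank.** Let $V_j\subseteq\mathbb R^\Sigma$ be the span of the spaces $N_{j,h}S_h$, over the untied blocks of group $j$. Let $\rho_j$ be its codimension. If $\rho_j\ge1$, then Lemma 3.2 with $U=V_j^\perp$ bounds the left side of (4) by $2Lw^2/\rho_j$. Hence $\rho_j\le8mrw$.

For each $j$, choose a basis of $V_j$ consisting of vectors $\nu_{j,h}S_h$, where $(j,h)$ is untied and $\nu\in N$ vanishes on all heavier blocks. Form the matrix of all the corresponding rows $P(\nu)$, and evaluate it at a real number $T>0$. Multiply the columns $(j',\cdot)$ by $T^{\mu_{j'}}$ for each $j'$. Divide each row by $T^{h\Delta_j+\mu_j}$, where $(j,h)$ is the block for which that row was chosen.

As $T\to\infty$, each row tends to its vector $\nu_{j,h}S_h$ in the columns $(j,\cdot)$, and to zero elsewhere. This is because all other nonzero blocks of $\nu$ are strictly lighter. The limiting rows are linearly independent. So the original rows are independent for large real $T$, and hence over $\mathbb Q(T)$. There are $\sum_{j\in J}(|\Sigma|-\rho_j)$ of them, which proves (3).

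**Step 4: Decoding.** Fix $j\in J$. By (3), the vectors in the row space of $P$ that are supported on the columns $(j,\cdot)$ form a space of dimension at least $|\Sigma|-\ell$ over $\mathbb Q(T)$.

Compute a spanning set $\mathcal U_j\subseteq\mathbb Q[T]^\Sigma$ of this space as follows. Delete the columns $(j,\cdot)$ from $P$, find a basis of the left kernel with polynomial entries by Cramer's rule, and multiply it by $P$. The dimensions, degrees and coefficient lengths of $P$ are polynomially bounded, so this takes polynomial time.

Each $u\in\mathcal U_j$ is a $\mathbb Q[T]$-linear combination of rows of $P$. Therefore (2) gives
$$u_{\sigma_j(z)}\big(t(z)\big)=0\qquad\text{whenever }\Phi(z)\in W.$$
Let $\Lambda_j$ be the set of $\sigma$ such that $u_\sigma$ is the zero polynomial for every $u\in\mathcal U_j$. By the dimension bound, $|\Lambda_j|\le\ell<32m^{21}<m^{22}/2$.

Every $z$ with $\Phi(z)\in W$ now falls into one of two cases. Either $t(z)$ is a root of a nonzero entry of a vector in some $\mathcal U_j$, or $\sigma_j(z)\in\Lambda_j$ for all $j\in J$. We list the first kind by finding rational roots, and the second kind by Lemma 3.1. Finally, we test each candidate. ∎

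## 4 Hardness Results for Enclosure

### 4.1 Writing a Circuit into an Equilibrium

We first need a hard system of gates whose solutions supply exact bits.

Let $G_0=(R,C)$ be a game with $m$ strategies in total, scaled to have positive integer payoffs. Its equilibria correspond bijectively to the symmetric equilibria of the symmetric game with matrix $\begin{pmatrix}0&R\\C^{\mathsf T}&0\end{pmatrix}$. Subtract this matrix from a large constant to obtain an integer cost matrix $A$ with all entries at least 2. After division by their cost, the symmetric equilibria are exactly the solutions of
$$p\ge0,\qquad Ap\ge b,\qquad p_i(Ap-b)_i=0\ \text{ for all }i,\tag{5}$$
with $b=\mathbf 1$.

Call $z\in\{0,1\}^m$ *good* if this system, with $b=\mathbf 1$, has a solution in which $p_i=0$ whenever $z_i=0$, and $(Ap)_i=1$ whenever $z_i=1$. Linear programming tests whether $z$ is good and, if so, yields an equilibrium of $G_0$. A good $z$ is nonzero, so $t(z)>0$.

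**Lemma 4.1.** *From $G_0$ one can construct in polynomial time a system of $2m$ gates $p_1,\dots,p_m,z_1,\dots,z_m$, called the core, such that $z$ is Boolean and good in every solution. If $G_0$ is promised to have a unique equilibrium, the core can be constructed to have a unique solution.*

*Proof.* We use the standard lexicographic perturbation (see [vS02]). Let $\Gamma=m!\,(\max_{i,k} A_{ik})^m$, which bounds all minors of $[A\mid -I]$. Put $\theta=1/(2m\Gamma)$ and $b_i=1+\theta^i$. The gates are
$$p_i=\operatorname{clip}\big(p_i+b_i-(Ap)_i\big),\qquad z_i=\operatorname{clip}\big(\Gamma\theta^{-m}p_i\big).$$
The value $p_i=1$ is impossible, since it would give $(Ap)_i\ge2>b_i$. It follows that $p$ satisfies (5).

The vector $b$ lies in no hyperplane spanned by columns of $[A\mid-I]$. Indeed, such a hyperplane has a nonzero integer normal $\nu$ with entries bounded by $\Gamma$. In $\nu\cdot b=\left(\sum_i\nu_i\right)+\sum_i\nu_i\theta^i$, the lowest-order nonzero term outweighs all the others together.

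By (5), $b$ is a positive combination of columns of $[A\mid-I]$, with at most one column for each index $i$. By the previous paragraph there is exactly one for each index, and these columns form a nonsingular matrix $B$. The entries of $B^{-1}b$ are positive integer multiples of $\theta^m/|\det B|$. Thus every positive $p_i$ is at least $\theta^m/\Gamma$, and $z$ is the indicator of the support of $p$.

The entries of $B^{-1}\mathbf 1$ are integer multiples of $1/|\det B|$, and they differ from those of $B^{-1}b$ by at most $1/(2|\det B|)$. So they are nonnegative, and $z$ is good.

Under the promise of uniqueness, take $b=\mathbf 1$ instead. The unique solution of (5) is a vertex of $\{p\ge0: Ap\ge\mathbf1\}$. Its positive entries are therefore at least $1/\Gamma$, and $z$ is again its support. ∎

Games can simulate circuits [DGP09, CDT09], and two-player games can simulate piecewise-linear circuits exactly [EY10, Meh18]. The next lemma uses gadgets of that familiar kind. What matters here is the count: each output value costs exactly one strategy.

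**Lemma 4.2.** *Suppose we are given a core, a "row circuit" and a "column circuit" with inputs $z$, and $M$ pairs $(\beta_k,\alpha_k)$. Here $\beta_k$ is a gate of the row circuit, and $\alpha_k$ is an affine function of the gates of the column circuit. Assume that $\beta_k>0$ and $\alpha_k\ne0$ for every good $z$. Let $\mathsf g$ be the total number of gates.*

*One can construct in polynomial time a game with $2M+O(\mathsf g)$ strategies, and rationals $K,\eta>0$, such that every equilibrium determines a solution of the core for which:*

1. *the value of each gate is $K$ times the probability of a designated strategy;*
2. *for each $k$, a designated row and column have probabilities $\frac\eta K(\beta_k,\alpha_k)$ if $\alpha_k>0$, and $(0,0)$ if $\alpha_k<0$.*

*Proof.* Each player has an *idle* strategy with payoff 0. The other strategies are divided into *units* of three kinds. Let $K$ be twice the number of units, and write $\bar x=Kx$ and $\bar y=Ky$. A *gain* $g$ is an affine function. The payoffs are as follows.

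| Unit | Rows and their payoffs | Columns and their payoffs | Value |
|---|---|---|---|
| Row switch with gain $g(\bar y)$ | $a$: $1-\bar y_b+\eta g$; $a'$: $1-\bar y_b$ | $b$: $\bar x_a+\bar x_{a'}-1$ | $\bar x_a$ |
| Column switch with gain $g(\bar x)$ | $a$: $1-\bar y_b-\bar y_{b'}$ | $b$: $\bar x_a-1+\eta g$; $b'$: $\bar x_a-1$ | $\bar y_b$ |
| Output $k$ | $a$: $\eta\alpha_k-\bar y_b$ | $b$: $\bar x_a-\eta\beta_k$ | none |

A gate $\gamma=\operatorname{clip}(\psi)$ of the core or of the column circuit is represented by the value of a column switch. That switch has gain $\xi-\frac12$, where $\xi$ is the value of a new row switch with gain $\psi-\gamma$. Gates of the row circuit are represented in the same way with the players exchanged. The inputs of the row circuit are row switches with gains $z_i-\frac12$.

In particular, $\alpha_k$ is an affine function of $\bar y$. Also $\beta_k$ is a coordinate of $\bar x$, so $\beta_k\ge0$ throughout $X$. Choose $\eta$ so that all the quantities $\eta g$, $\eta\alpha_k$ and $\eta\beta_k$ have absolute value at most $\frac12$ on $X$.

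*Both players earn zero.* Consider an equilibrium with row payoff $u$ and column payoff $v$. The idle strategies give $u,v\ge0$. Suppose that $v>0$. Then the idle column is unused, so the columns of some unit have total $\bar y$-mass at least 2. The rows of that unit have negative payoffs and are unused. Its columns therefore have payoffs at most $0<v$, a contradiction.

Hence $v=0$. This forces the rows of each unit to have total $\bar x$-mass at most 1. So the idle row is used, and $u=0$. Every strategy thus has payoff at most zero, with equality if it is used.

*Switches.* In a row switch, row $a'$ gives $\bar y_b\ge1$. So $b$ is used, and $\bar x_a+\bar x_{a'}=1$. In a column switch, row $a$ gives $\bar y_b+\bar y_{b'}\ge1$. So one of the columns is used, which implies $\bar x_a\ge\frac12$, and then $\bar y_b+\bar y_{b'}=1$. In both cases the value lies in $[0,1]$. It equals 1 if the gain is positive, and 0 if the gain is negative.

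*Gates.* If $\gamma<\operatorname{clip}(\psi)$, then $\psi>\gamma$, so $\xi=1$ and $\gamma=1$, a contradiction. The opposite inequality is excluded in the same way. Hence all gate equations hold. The bits $z$ are therefore Boolean and good, and the row circuit receives them correctly.

*Outputs.* We now know that $\beta_k>0$. If $\alpha_k>0$, then $\bar y_b\ge\eta\alpha_k>0$. This gives $\bar x_a=\eta\beta_k>0$, and in turn $\bar y_b=\eta\alpha_k$. If $\alpha_k<0$, then row $a$ has negative payoff and is unused. Column $b$ then has negative payoff and is unused too. ∎

### 4.2 The Main Theorem

**Theorem 4.3.** *For $c=1/500$, the problem $(n-n^{1-c})$-Enclosure is PPAD-hard, under a deterministic reduction that makes one call.*

*Proof.* Finding an equilibrium of $G_0$ is PPAD-hard [CDT09]. Take the core of $G_0$ and the parameters of Section 3.2, and write $t=t(z)$.

Both circuits compute $t,t^2,\dots,t^{2L\Delta}$ by (1). This takes $O(L\Delta m)=O(Lm^{14})$ gates. The column circuit also computes all the symbols and all the indicators $\mathbf 1[\sigma_j(z)=\sigma]$, with $O(rm^3+r|\Sigma|)$ further gates. Since $n_0\ge Lm^{16}$, the total is $O(n_0/m^2)$.

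For each $j\in[r]$, each $a\in[w]$ and each odd $h\in[L]$, create the output pair
$$\beta=t^{h\Delta_j},\qquad \alpha=t^{(h+1)\Delta_j}-1+\sum_{\sigma\in\Sigma} S_h[a,\sigma]\,\mathbf 1[\sigma_j(z)=\sigma].$$
If $S_h[a,\sigma_j(z)]=1$, then $\alpha=t^{(h+1)\Delta_j}>0$. Otherwise $\alpha<0$. Lemma 4.2 gives a game $G$ with $n$ strategies, where $n_0\le n\le(1+1/m)n_0$.

Name the row of this pair $(j,h,a)$ and its column $(j,h+1,a)$, and recall that $S_h=S_{h+1}$. Every equilibrium of $G$ determines a good $z$ such that, for both odd and even $h$, strategy $(j,h,a)$ has probability
$$\frac{\eta}{2K}\Big(t^{h\Delta_j}+\Phi(z)_{j,h,a}\Big).$$
Moreover, $t^{h\Delta_j}$ is $K$ times the probability of a known strategy. So there is an explicit linear map $\pi:\mathbb R^n\to\mathbb R^{n_0}$ that sends every equilibrium of $G$ to $\Phi(z)$ for some good $z$.

Let $\mathcal A$ be an answer to Enclosure on $G$. Since $n=O(m^{416})$, we have $n^c\le m/3$. The linear span $W$ of $\pi(\mathcal A)$ therefore satisfies
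$$\dim W\le(1-3/m)n+1\le(1-1/m)n_0.$$
It contains $\Phi(z)$ for some good $z$. Theorem 3.3 produces a list that includes this $z$. Testing the list yields an equilibrium of $G_0$. ∎

**Remark.** For each $j$ and $a$, half of the signs $S_h[a,\sigma_j(z)]$ are negative. So every equilibrium of $G$ leaves at least $(\frac12-o(1))n$ strategies unused. Yet it is PPAD-hard to name $n^{1-c}$ strategies that some one equilibrium leaves unused.

### 4.3 Games with a Unique Equilibrium

When $G_0$ has many equilibria, different calls to an algorithm for Enclosure may describe different ones. When it has only one, the answers accumulate, and far fewer equations suffice.

**Theorem 4.4.** *Fix $0<\delta<1$. If $(n-n^\delta)$-Enclosure can be solved in polynomial time, then every two-player game with a unique Nash equilibrium can be solved in polynomial time.*

*Proof.* Take a core with a unique solution $z$. Fix an integer $e>3/\delta$, put $M=m^e$, and use the code of Lemma 3.1 with $s=e+1$. For each $j\in[r]$ we maintain a list $\Lambda_j$ containing $\sigma_j(z)$, starting from $\Lambda_j=\Sigma$.

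While $|\Lambda_j|>M$, choose a subset $\Lambda\subset\Lambda_j$ of size $M$. For each $\sigma\in\Lambda$ create an output pair. Take $\beta=t(z)$, and take $\alpha$ to be $\frac12$ minus the Hamming distance between the bits of $\sigma$ and those of $\sigma_j(z)$.

Lemma 4.2 gives a game with $n=2M+O(m^3)$ strategies, so $n-n^\delta<2M$. The subspace returned for this game therefore projects to a proper affine subspace of the $2M$ output coordinates. From it we compute a valid equation
$$\sum_{\sigma\in\Lambda}\big(a_\sigma t(z)+b_\sigma\big)\,\mathbf 1[\sigma_j(z)=\sigma]=\gamma$$
in which some pair $(a_\sigma,b_\sigma)$ is nonzero.

If $\gamma\ne0$, then $\sigma_j(z)\in\Lambda$, and we replace $\Lambda_j$ by $\Lambda$. If $\gamma=0$, take such a $\sigma$ and test whether $a_\sigma T+b_\sigma$ has a root $t(z')$ with $z'$ good. If it does, we are done. If it does not, then $\sigma_j(z)\ne\sigma$, and we delete $\sigma$ from $\Lambda_j$.

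After at most $r|\Sigma|$ calls, every list has size at most $M<m^s/2$. Lemma 3.1 then lists $z$. ∎

See [Uni26] for recent work on the complexity of games with a unique equilibrium.

### 4.4 Flat Dynamics

We now return to learning. In part (b) below, constants count as inputs when the formal degree of an arithmetic circuit is measured.

**Corollary 4.5.** *Let $d=n-n^{1-c}$, and suppose that every two-player game is assigned a Nash-convergent dynamic.*

*(a) If a rational affine subspace of dimension at most $d$ containing some trajectory can be computed from the game in polynomial time, then P = PPAD. This applies, in particular, if the dynamic conserves at least $n^{1-c}$ independent rational linear functions that can be computed from the game in polynomial time.*

*(b) Suppose the dynamic is $d$-flat and has the form $\dot x=V(x)$, where $V$ is given by a division-free arithmetic circuit of polynomial formal degree that can be constructed in polynomial time. Then every problem in PPAD can be solved in expected polynomial time.*

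*Proof.* A subspace that contains a trajectory contains its limit. So (a) follows from Theorem 4.3.

For (b), let $x$ denote a whole profile. Define $V_1=V$ and $V_{i+1}=(DV_i)V$. Then $V_i(x)$ is the $i$th derivative at time zero of the trajectory from $x$. By flatness, these vectors span at most $d$ dimensions for each $x\in X$.

If $V$ vanishes on $X$, every profile is an equilibrium. Otherwise let $k$ be the largest index such that $V_1(x),\dots,V_k(x)$ are independent for some $x\in X$. Some $k\times k$ minor of these vectors is then a polynomial, of polynomially bounded degree, that does not vanish identically on $X$. By the Schwartz–Zippel lemma, it is nonzero with probability at least $\frac12$ at a random point $x$ of a suitable rational grid in $X$.

Follow the trajectory from such an $x$. For a short time $V_1,\dots,V_k$ remain independent, and $V_{k+1}$ is a combination of them with continuous coefficients. Let $\lambda$ be a linear functional that vanishes on $V_1(x),\dots,V_k(x)$. Along the trajectory, $\lambda(\dot x)$ solves a homogeneous linear differential equation of order $k$ with zero initial data. So it vanishes for a short time, and by analyticity for all time.

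The limit of the trajectory therefore lies in $x+\operatorname{span}\{V_1(x),\dots,V_n(x)\}$, which has dimension at most $d$. We compute these vectors by running the circuit on power series truncated at order $n$. The degree bound keeps all numbers of polynomial length. We use the resulting subspace in the reduction of Theorem 4.3, and repeat with a new $x$ if no good $z$ is found. ∎

## 5 Searching a Given Subspace

The decoder above is tailored to the games we construct. The argument of [BPP26] instead solves *Nash on an Affine Space*: given any game and an affine subspace $\mathcal A$ of dimension $d$, find the equilibria in $\mathcal A$. Their algorithm takes time $n^{O(d)}$. In the remark after their Theorem 4.1, they conjecture that polynomial time is possible up to $d=O(\log|G|/\log\log|G|)$, also for more than two players. The answer turns out to depend on the number of players.

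### 5.1 Two Players

Branching on complementary pairs is a standard method for linear complementarity problems. On a subspace, its depth is bounded in terms of the dimension.

**Theorem 5.1.** *In a two-player game, the equilibria in a $d$-dimensional affine subspace form a union of at most $2^{d+2}$ polytopes. Linear descriptions of these polytopes can be computed in time $2^d$ times a polynomial in the input length.*

*Proof.* Let $Z$ be the affine space of tuples $(x,y,u,v)$ with $(x,y)\in\mathcal A$ and $\sum x_i=\sum y_i=1$. Its dimension is at most $d+2$. Each strategy has two affine functions on $Z$: its probability and its *slack*. The slack is $u$ minus the payoff for a row, and $v$ minus the payoff for a column. Equilibria correspond to the points where all these functions are nonnegative and, for every strategy, one of the two is zero.

Suppose that for some strategy neither function vanishes identically on $Z$. Recurse on the two subspaces where one or the other vanishes, discarding any that is empty. The dimension drops at each level, so there are at most $2^{d+2}$ leaves. At a leaf, only the linear inequalities remain to be imposed. ∎

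**Remark.** Start this recursion from the whole strategy space and stop it at depth $k+2$, solving any earlier leaves by linear programming. In time $2^k\operatorname{poly}(|G|)$ this finds an equilibrium, or else lists subspaces of dimension at most $n-2-k$, one of which contains an equilibrium. So a one-call reduction like that of Theorem 4.3 cannot work at codimension $n^{o(1)}$, unless equilibria can be found in time $2^{|G|^{o(1)}}$.

The matching lower bound is a reduction from satisfiability, in the style of [CS08], that uses one dimension per variable.

**Theorem 5.2.** *Consider deciding whether a two-player game has an equilibrium in a given $d$-dimensional affine subspace. Under SETH this cannot be done in time $(2-\varepsilon)^d$ times a polynomial, for any $\varepsilon>0$. Under ETH it cannot be done in time $2^{o(d)}$ times a polynomial.*

*Proof.* Take a CNF formula on $d$ variables. Each player has one strategy for each literal. Both earn 1 if they choose the same literal, and 0 if they choose different literals.

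The row player has extra strategies, against which the column player earns 0. One has constant payoff $1/d$. For each clause there is another, with payoff $2/d$ minus the total probability that $y$ gives to the literals of the clause.

Define $\mathcal A$ by three conditions: the extra strategies have probability zero, $x=y$ on the literals, and the two literals of each variable have total probability $1/d$. Its dimension is $d$.

In an equilibrium in $\mathcal A$, each used literal must earn at least $1/d$, so it has probability exactly $1/d$. Thus $y$ represents a truth assignment. Such a profile is an equilibrium exactly when no clause strategy earns more than $1/d$, that is, when the assignment satisfies the formula. ∎

For two players, then, the problem is polynomial for $d=O(\log|G|)$, which exceeds the conjectured range. Under ETH this is the limit. Indeed, let $g$ be unbounded, nondecreasing and efficiently computable. Duplicating the constant strategy pads the games above to a size $2^{o(d)}$ at which $d\le g(|G|)\log|G|$.

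### 5.2 Three or More Players

**Theorem 5.3.** *For three-player games, possibly degenerate, deciding whether a $d$-dimensional affine subspace contains an equilibrium is W[1]-hard with parameter $d$. Unless FPT = W[1], there is no polynomial-time algorithm for the range $d\le g(|G|)$, for any unbounded, nondecreasing, computable $g$.*

*Proof.* We reduce from deciding whether a graph on $[q]$ has a clique of size $d$, which is W[1]-hard [DF95].

Players 1 and 2 have strategies $0,1,\dots,d$ and always earn zero. Write $\lambda_i=dq\,x^1_i$ and $\lambda'_i=dq\,x^2_i$ for $i\in[d]$. Every polynomial of degree at most two in $\lambda$ is the restriction to $\lambda=\lambda'$ of a function that is affine in each of $\lambda$ and $\lambda'$. Such a function can serve as the payoff of a strategy of player 3.

Give player 3 an idle strategy with payoff zero, and one strategy for each of the following polynomials:

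- $1-\lambda_i$ and $\lambda_i-q$, for $i\in[d]$;
- $(\lambda_i-a)(a+1-\lambda_i)$, for $i\in[d]$ and $a\in[q-1]$;
- $1-(\lambda_i-a)^2-(\lambda_j-b)^2$, for $i<j$ and all vertices $a,b$ that are equal or nonadjacent.

Let $\mathcal A$ be the $d$-dimensional affine hull of the profiles in which $x^1=x^2$ and player 3 is idle. Such a profile is an equilibrium exactly when all the polynomials are nonpositive. The first two families say that each $\lambda_i$ belongs to $[q]$. The third then says that $\lambda_1,\dots,\lambda_d$ form a clique. Every clique gives a valid profile, since $\sum_i\lambda_i\le dq$.

For the last claim, duplicate strategies of player 3 until $g(|G|)\ge d$. The size required depends only on $d$. A polynomial-time algorithm would thus make the clique problem fixed-parameter tractable. ∎

**Remark.** The conjecture does hold for *regular* games. In these, the replicator field has a nonsingular Jacobian at each equilibrium [Rit94], so each equilibrium is an isolated zero of that field in the affine hull of $X$.

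To see this, let there be $p$ players, and intersect $\mathcal A$ with that hull. On the intersection, the squared norm of the field is a polynomial of degree at most $2p+2$ in at most $d$ variables. One can compute algebraic points meeting every connected component of its real zero set, and test the equilibrium inequalities at them, in time $p^{O(d)}$ times a polynomial [BPR06]. These points include all isolated zeros. If each player has at least two strategies, then $p\le\log_2|G|$, so the time is polynomial for $d=O(\log|G|/\log\log|G|)$.

## 6 Discussion

The Type 1 theorem of [BPP26] and its proof have very different ranges. The proof searches a subspace in an arbitrary game. Under standard hypotheses, this is efficient only up to logarithmic dimension for two players, and only in bounded dimension for three. The hardness itself persists up to dimension $n-n^{1-c}$.

Theorem 4.4 suggests that the constant $c$ is an artifact of our encoding.

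**Conjecture 6.1.** *For every fixed $0<\delta<1$, the problem $(n-n^\delta)$-Enclosure is PPAD-hard.*

Our decoder needs the subspace to contain an equilibrium exactly, and our games use exponentially small probabilities. We do not know whether it is also hard to find a subspace of dimension $0.99n$ that merely passes within inverse-polynomial distance of an equilibrium. A positive answer would extend these lower bounds to learning procedures that are only approximately confined to a subspace.
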